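# Universality of the Unbalanced Procrustes Problem on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\|AQ-B\|_F^2$ over $n\times k$ orthonormal matrices with $k=n-1$. Given a real polynomial $p$ of degree at most $d$ on the unit sphere of $\mathbb R^m$, with $m,d\ge2$, we construct such a problem with $n=O(m^{6d})$ that reproduces $p$ exactly. In analytic coordinates, on an open set containing all its local minimizers, the objective equals $c+\varepsilon p(\xi)+\|u\|^2$ with $\varepsilon>0$. Its local and global solutions therefore correspond one to one to those of $p$. It follows that the solution sets of unbalanced Procrustes problems are, up to isomorphism, exactly the nonempty compact real algebraic sets. The necessary conditions of Zhang, Qiu and Du can be made to hold at every critical point of $p$, including its maxima. A related construction shows that deciding local optimality, for rational data, is hard for the universal theory of the reals.

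*Mathematics subject classification:* 65F05, 90C26, 14P05.

*Key words:* Procrustes problem, Stiefel manifold, Optimality condition, Universality.

## 1. Introduction

Let $A$ and $B$ be real matrices with the same number of rows and with $n$ and $k$ columns, respectively. The orthonormal Procrustes problem is

$$\min_{Q\in\mathcal S} f(Q)=\|AQ-B\|_F^2,\qquad \mathcal S=\{Q\in\mathbb R^{n\times k}:Q^TQ=I\}.\tag{1.1}$$

It is *balanced* if $k=n$ and *unbalanced* if $k<n$. One singular value decomposition solves the balanced problem [15], and its solution set is a point or a copy of an orthogonal group. For $k=1$ there is at most one local minimizer that is not global [10].

Zhang, Qiu and Du [18] looked for a comparable theory of the unbalanced problem. They showed that an optimal $Q=[q_1,\dots,q_k]$ satisfies

$$A^TAQ+Q\Lambda=A^TB,\qquad \Lambda=\Lambda^T,\qquad B^TAQ\succeq0,\tag{1.2}$$

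and that each column is optimal when the others are fixed:

$$\|Aq_j-Be_j\|=\min\{\|Aq-Be_j\|:\ \|q\|=1,\ q\perp q_i\ (i\ne j)\},\qquad 1\le j\le k.\tag{1.3}$$

They asked whether (1.3) is sufficient. They also gave second-order tests for local solutions and studied curves of multiple solutions. Other conditions appear in [3, 5, 17]. Recently Shu [16] proved that (1.1) is NP-hard, even for $k=n-1$; see [4, 9] for related problems.

Hardness of the optimal value leaves the structure of the problem undetermined. First, it does not say which sets occur as solution sets. Second, it does not say what can happen at a critical point where the second-order tests are inconclusive. Third, it does not say how much of local optimality is captured by (1.2) and (1.3).

We answer all three questions with one theorem. For every polynomial $p$ on a sphere there is a problem (1.1) with $k=n-1$ such that

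$$f=c+\varepsilon p(\xi)+\|u\|^2,\qquad\varepsilon>0,$$

in analytic coordinates $(\xi,u)$ on an open set, with no local minimizer outside that set. Here $\xi$ ranges over the whole sphere, and there is no remainder term. Thus a necessary and sufficient condition for local or global solutions with one missing column would characterize the minimizers of every polynomial on a sphere. The number of columns grows with $p$, and we claim nothing for fixed $k$.

The result is in the tradition of the universality theorems of Mnëv [11] and of Kapovich and Millson [8], but it prescribes a function as well as a set. From Shu [16] we take the reduction to the normal vector of $Q$, a convexity lemma, and the use of that lemma to build a penalty. A penalty reproduces an objective only approximately, and it usually creates additional local minimizers. The work of this paper is to remove both defects. For the first we let the multipliers depend on the point, an idea that goes back to Fletcher [6].

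Section 2 describes the problem with one missing column. Section 3 constructs problems whose local solutions are all global and form a sphere. Section 4 proves the universality theorem, and Section 5 draws the consequences for optimality conditions.

**Notations.** The Euclidean norm of a vector or tensor is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\Omega$ is the unit sphere of $\mathbb R^m$. Quadratic forms are identified with symmetric matrices. A *second-order point* of a function on a manifold is a critical point with positive semidefinite Hessian. It remains one on every submanifold through it, and every local minimizer is one.

## 2. Structure of the Problem with One Missing Column

From now on $n=k+1\ge3$, and coordinates in $\mathbb R^n$ are numbered from $0$. For $Q\in\mathcal S$ let $h=h(Q)$ be the unit normal with $\det[h,Q]=1$. Its entries are signed minors of $Q$. In particular $h_0=\det\bar Q$, where $\bar Q$ consists of the last $k$ rows. The map $h$ is a submersion onto the unit sphere, with fibres $\{QO:O\in SO(k)\}$.

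Split $h=(h_0,\bar h)$ and $\bar h=(h_1,\dots,h_r)$ into blocks $h_i\in\mathbb R^{n_i}$. Put

$$x(h)=(h_0^2,\|h_1\|^2,\dots,\|h_r\|^2),\qquad \Sigma=\operatorname{diag}(\sigma_1I_{n_1},\dots,\sigma_rI_{n_r}),\qquad C=\begin{bmatrix}0\\ \Sigma\end{bmatrix},$$

where $\sigma_i=1+i/r$. Let $K$ be symmetric and $t>\lambda_{\max}(K)$. Since $QQ^T=I-hh^T$, the choice $A=(tI-K)^{1/2}$, $B=A^{-1}C$ gives

$$f(Q)=\text{const}+h^TKh-2\operatorname{tr}(C^TQ).\tag{2.1}$$

We call any function of this form a *Procrustes function*.

Let $S=S(h)=(\Sigma^2-\Sigma\bar h\bar h^T\Sigma)^{1/2}$. With $x=x(h)$,

$$\frac{\det(S^2-w^2I)}{\det(\Sigma^2-w^2I)}=1-\sum_{i=1}^r\frac{\sigma_i^2x_i}{\sigma_i^2-w^2}.\tag{2.2}$$

Hence $\varphi(x)=2\operatorname{tr}\Sigma-2\operatorname{tr}S$ depends only on $x$. The eigenvalues of $S$ are the singular values of $C^TQ$, so

$$\omega(Q)=2\operatorname{tr}S-2\operatorname{tr}(C^TQ)\ge0.$$

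At a second-order point of (2.1) on a fibre of $h$, the matrix $C^TQ$ is symmetric and any two of its eigenvalues have a nonnegative sum. This is seen by rotating in the plane of two eigenvectors. If $h_0>0$, then $\det(C^TQ)>0$, which forces $C^TQ\succ0$. The only second-order point on that fibre is therefore

$$Q(h)=(I-hh^T)CS^{-1}.$$

There $C^TQ=S$ and $\omega=0$, and the Hessian along the fibre is positive definite.

The first assertion of the next lemma is Shu's [16, Lemma 3.2], stated there for blocks of size one. His proof applies unchanged.

**Lemma 2.1.** *Regard $\varphi$ as a function of $x_1,\dots,x_r\ge0$, where $x_0=1-\sum_{i\ge1}x_i>0$. Then $\varphi$ is analytic with positive definite Hessian. Moreover, $\partial\varphi/\partial x_i\ge x_0^{-1/2}$.*

*Proof.* From (2.2) and $\int_0^\infty\log\frac{a^2+t^2}{b^2+t^2}\,dt=\pi(a-b)$ for $a,b>0$, we get

$$\varphi(x)=-\frac2\pi\int_0^\infty\log\Big(1-\sum_{i\ge1}\frac{\sigma_i^2x_i}{\sigma_i^2+t^2}\Big)dt.$$

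The functions $\sigma_i^2/(\sigma_i^2+t^2)$ are linearly independent, so the Hessian is positive definite. Each of them is at least $1/(1+t^2)$, so $\partial\varphi/\partial x_i\ge\frac2\pi\int_0^\infty(x_0+t^2)^{-1}dt=x_0^{-1/2}$. □

Although $\varphi$ is a sum of square roots, a quadratic substitution removes them all. The substitution is a discrete form of Chandrasekhar's $H$-equation [2]. With $\sigma_0=0$, define quadratic forms in $y\in\mathbb R^{r+1}$ by

$$X_0(y)=y_0^2,\qquad X_i(y)=y_i\,\ell_i^Ty,\qquad \ell_i^Ty=\sum_{j=0}^r\frac{2\sigma_iy_j}{\sigma_i+\sigma_j}\quad(i\ge1).$$

They satisfy $\sum_iX_i(y)=(\mathbf 1^Ty)^2$.

**Lemma 2.2.** *Let $y>0$ and $\mathbf 1^Ty=1$. Then $\varphi(X(y))=2\sum_i\sigma_iy_i$, and the Jacobian of $X$ at $y$ is nonsingular. For $x(h)=X(y)$ and $h_0>0$, the matrix $Q(h)$ is given by a rational function of $(h,y)$ with rational coefficients and without poles at these points.*

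*Proof.* Let $\Phi(w)=1-\sum_{i\ge1}\sigma_iy_i/(\sigma_i+w)$. Then $X_i(y)=2y_i\Phi(\sigma_i)$, and a comparison of residues gives

$$\Phi(w)\Phi(-w)=1-\sum_{i\ge1}\frac{\sigma_i^2X_i(y)}{\sigma_i^2-w^2}.\tag{2.3}$$

The function $\Phi$ increases between its poles and $\Phi(0)=y_0>0$, so it has $r$ distinct negative zeros. Now (2.2) yields $\det(S+wI)=\det(\Sigma+wI)\Phi(w)$. The coefficient of $w^{k-1}$ gives the formula for $\varphi$.

Suppose the Jacobian annihilates $\dot y$. Then $\mathbf 1^T\dot y=0$, and (2.3) gives $\dot\Phi(w)\Phi(-w)+\Phi(w)\dot\Phi(-w)=0$. So $\dot\Phi$ vanishes at the $r$ zeros of $\Phi$. Its numerator has degree less than $r$, whence $\dot y=0$.

Finally, write $\det(wI-S)=\chi_0(w^2)+w\chi_1(w^2)$. The coefficients are polynomials in $y$. The Cayley–Hamilton theorem gives $S=-\chi_0(S^2)\chi_1(S^2)^{-1}$, where the inverse exists because $S$ and $-S$ have no common eigenvalue. □

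Fix $y^*=(\frac15,\frac4{5r},\dots,\frac4{5r})$ and $x^*=X(y^*)$. Let $\alpha_i=\partial\varphi/\partial x_i(x^*)$, so that $\alpha_i\ge5$. On the simplex define

$$\beta(x)=\varphi(x)-\varphi(x^*)-\sum_{i\ge1}\alpha_i(x_i-x_i^*),$$

and extend $\beta$ to be homogeneous of degree one. Then $\beta\ge0$, and $G=\nabla^2\beta(x^*)$ is positive semidefinite with kernel $\mathbb Rx^*$. By Lemma 2.2 there is a *quadratic form* $\Theta$ with

$$\beta(X(y))=\Theta(y)\qquad(y>0),\tag{2.4}$$

and $\Theta$ is positive semidefinite with kernel $\mathbb Ry^*$. Our basic Procrustes function is

$$g_*(Q)=\beta(x(h))+\omega(Q)=\text{const}-\sum_{i\ge1}\alpha_i\|h_i\|^2-2\operatorname{tr}(C^TQ)\ge0.$$

For a subspace $\mathcal L\subset\mathbb R^n$, let $\mathcal S_{\mathcal L}=\{Q:h(Q)\in\mathcal L\}$.

**Lemma 2.3.** *There is $\delta_0>0$ with the following property. If $\dim\mathcal L\ge2$ and $\operatorname{dist}(e_0,\mathcal L)<\delta_0$, then every second-order point of $g_*$ on $\mathcal S_{\mathcal L}$ has $h_0>\delta_0$.*

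*Proof.* By compactness it suffices to exclude a second-order point with $h_0\le0$ when $e_0\in\mathcal L$. Write $h=(\cos\theta,\sin\theta\,u)$ with $\theta\in[\pi/2,\pi]$, $\|u\|=1$ and $(0,u)\in\mathcal L$. Put $v=Q^T(-\sin\theta,\cos\theta\,u)$. This is a unit vector, and $\bar Qv=\cos\theta\,u$.

Rotate $Q$ through an angle $t$ in the plane of $e_0$ and $(0,u)$. This curve stays in $\mathcal S_{\mathcal L}$, and along it

$$g_*=\text{const}+\bar\alpha\cos^2(\theta+t)-2\gamma\cos(\theta+t),$$

where $\bar\alpha=\sum_i\alpha_i\|u_i\|^2\ge5$ and $\gamma=u^T\Sigma v\in[-2,2]$. If $\theta=\pi$, the second derivative at $t=0$ is negative. Otherwise criticality requires $\gamma=\bar\alpha\cos\theta$. Recall that $M=C^TQ=\Sigma\bar Q$ is symmetric, and note that $Mv=\cos\theta\,\Sigma u$.

If $\cos\theta=0$, then $\bar Q^T\Sigma v=0$. Hence $\Sigma v$ is parallel to $u$ and $\gamma\ne0$, a contradiction.

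If $\cos\theta<0$, then $\det M<0$. So $M$ has exactly one negative eigenvalue, and it has the smallest modulus. The others are at least $1$, because $k-1$ singular values of $\bar Q$ equal $1$. Thus $M^{-1}\preceq I$ and

$$\gamma/\cos\theta=(\Sigma u)^TM^{-1}\Sigma u\le4<\bar\alpha,$$

again a contradiction. □

## 3. Problems without Spurious Local Solutions

Call a smooth function $F\ge0$ on a manifold *clean* if its zero set is a nonempty compact submanifold, its Hessian is positive definite transversally to that set, and it has no other second-order points. The following lemma combines such functions on two scales.

**Lemma 3.1.** *Let $F_\kappa\ge0$ be smooth jointly in $\kappa$ and the point, with Taylor expansion $F_0+\kappa F'+\kappa^2F''+O(\kappa^3)$. Assume that*

1. *the second-order points of $F_\kappa$ lie in a compact set independent of $\kappa$;*
2. *$F_0$ is clean with zero set $\mathcal Y$, and $F'$ and its differential vanish on $\mathcal Y$;*
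3. *$F''|_{\mathcal Y}$ is clean with zero set $\mathcal X$, and every $F_\kappa$ vanishes on $\mathcal X$.*

*Then $F_\kappa$ is clean with zero set $\mathcal X$ for all small $\kappa>0$.*

*Proof.* Limits of second-order points are second-order points. For small $\kappa$, those of $F_\kappa$ therefore lie in a thin tube around $\mathcal Y$. On each normal disc of the tube, $F_\kappa$ is strongly convex. Its unique critical point on the disc depends smoothly on the data, and by assumption 2 it lies at distance $O(\kappa^2)$ from the centre.

Let $\hat F_\kappa$ be the resulting minimum value, a function on $\mathcal Y$. Second-order points of $F_\kappa$ give second-order points of $\hat F_\kappa$, and $\kappa^{-2}\hat F_\kappa\to F''|_{\mathcal Y}$ in $C^2$. So these points lie in a thin tube around $\mathcal X$ in $\mathcal Y$. On each normal disc of this second tube, $\hat F_\kappa$ is strongly convex and attains its minimum $0$ at the centre. Hence the points lie in $\mathcal X$. The two convexity statements also give the transversal definiteness of the Hessian. □

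Fix $m,d\ge2$ and put

$$s=2+\sum_{j=2}^dm^j,\qquad\rho=2s+1,\qquad N=(1+\rho)\sum_{j=1}^{2d}m^j,\qquad r=s+N+2d.$$

We use variables $z=(z_0,z_1,\dots,z_{2d})\in\mathbb R^{N+1}$, with $z_0\in\mathbb R$ and $z_j\in\mathbb R^{1+\rho}\otimes(\mathbb R^m)^{\otimes j}$. Let $v_j\in(\mathbb R^m)^{\otimes j}$ be the slice of $z_j$ with first index $0$. Let $v_0=z_0$ and $\hat z=(z_0,\dots,z_d)$. For $\xi\in\Omega$ and $\eta\in\mathbb R^\rho$, define $z(\xi,\eta)$ by

$$z_0=1,\qquad z_j=(1,\eta)\otimes\xi^{\otimes j}.$$

In this section we set

$$\zeta=(z_0,0)\in\mathbb R^{1+\rho},\qquad y=z_0y^*.\tag{3.1}$$

These two linear functions of $z$ will be perturbed in Section 4. Consider three families of quadratic forms:

- $E_j=\|z_j\|^2-\|\zeta\|^2$ for $1\le j\le2d$;
- the $N$ entries of $c=(z_0z_1-\zeta\otimes v_1,\ z_0z_2-z_1\otimes v_1,\ \dots,\ z_0z_{2d}-z_{2d-1}\otimes v_1)$;
- $a_1,\dots,a_{s-1}$, namely $\|v_1\|^2-z_0^2$ and the entries of $z_0v_j-v_{j-1}\otimes v_1$ for $2\le j\le d$.

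Put $a_0=0$ and $a_i=0$ for $s\le i\le r$. All these forms vanish at $z(\xi,\eta)$ provided $\zeta=(1,\eta)$ there.

Choose an $r\times2d$ matrix $(\theta_{ij})$ of full column rank with row sums $1$. Its first $s$ rows are $(\frac1d,\dots,\frac1d,0,\dots,0)$, and its other rows are positive. For $0<\tau<1$, define $V\in\mathbb R^{(r+1)\times2d}$ by $V_{0j}=0$ and $V_{ij}=(1-\tau)x_i^*\theta_{ij}$. The matrix $G$ is positive definite on the last $N+2d$ coordinates. We can therefore choose $W\in\mathbb R^{(r+1)\times N}$, with rows $0,\dots,s$ equal to zero, such that

$$W^TGW=2I,\qquad V^TGW=0.\tag{3.2}$$

Define

$$D(z)=VE+\kappa Wc+\kappa^2a,\qquad \mathsf q_i(z)=X_i(y)+D_i(z).\tag{3.3}$$

At $\kappa=0$ we have $\mathsf q_i=x_i^*\big(\tau z_0^2+(1-\tau)\sum_j\theta_{ij}\|z_j\|^2\big)$ for $i\ge1$. Thus, for small $\kappa$, the form $\mathsf q_i$ is positive definite in $\hat z$ if $1\le i\le s$, and in $z$ if $i>s$. Set

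$$Lz=\big(y_0,\ \mathsf q_1^{1/2}\hat z,\dots,\mathsf q_s^{1/2}\hat z,\ \mathsf q_{s+1}^{1/2}z,\dots,\mathsf q_r^{1/2}z\big)\in\mathbb R^n.$$

This fixes the block sizes, and $n\le1+r(N+1)=O(m^{6d})$. The map $L$ is injective, and

$$x(Lz)=X(y)+D(z).\tag{3.4}$$

Let $\mathcal L$ be its range. Write every $h\in\mathbb R^n$ as $h=Lz+h^\perp$ with $h^\perp\perp\mathcal L$. Then $z$ and $h^\perp$ are linear functions of $h$.

**Theorem 3.1.** *There are $\tau,\kappa,T>0$ such that the Procrustes function $g_0=g_*+T\|h^\perp\|^2$ is clean on $\mathcal S$. Its zero set is the image of the embedding $\iota_0(\xi)=Q(Lz(\xi,0))$, $\xi\in\Omega$.*

*Proof.* At $\kappa=0$, the vector $L(1,0,\dots,0)$ tends to $e_0/5$ as $\tau\to0$. Fix $\tau$ so that Lemma 2.3 applies for all small $\kappa$. We parametrize the unit vectors of $\mathcal L$ with $h_0>0$ by $Lz/\|Lz\|$ with $z_0=1$. Over these vectors, $g_*=F_\kappa(z)+\omega$ with

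$$F_\kappa(z)=\frac{\beta(x^*+D(z))}{1+\mathbf 1^TD(z)}.$$

A second-order point of $F_\kappa$ gives one of $g_*$ on $\mathcal S_{\mathcal L}$. By Lemma 2.3, these points are bounded uniformly in $\kappa$. We check the remaining assumptions of Lemma 3.1.

We have $F_0=\psi(t)$, where $t_j=\|z_j\|^2$. At a second-order point, $\partial_j\psi=0$ if $t_j>0$, and $\partial_j\psi\ge0$ if $t_j=0$. Hence $\nabla\psi(t)^T(\mathbf 1-t)\ge0$. Suppose $t\ne\mathbf 1$. As $t$ moves straight towards $\mathbf 1$, the normalization of $x^*+V(t-\mathbf 1)$ moves with nonzero speed along a segment towards $x^*$. Strict convexity of $\beta$ on the simplex makes the derivative negative, a contradiction. Also $\nabla^2\psi(\mathbf 1)=V^TGV\succ0$. So $F_0$ is clean, and its zero set $\mathcal Y$ is the product of the spheres $\|z_j\|=1$.

By (3.2), $F'=O(\|E\|^2)$ near $\mathcal Y$. On $\mathcal Y$,

$$F''=\|c\|^2=1-\|v_1\|^2+\sum_{j=2}^{2d}\big(1+\|v_1\|^2-2\langle z_j,z_{j-1}\otimes v_1\rangle\big).$$

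Consider a second-order point of this function.

If $v_1=0$, choose $\dot v_1\ne0$ such that $\dot z_{2d}=z_{2d-1}\otimes\dot v_1$ is orthogonal to $z_{2d}$. This is possible since $m\ge2$. The second derivative in the direction $\dot z_{2d}$ is zero, while the mixed derivative with $\dot v_1$ is not. The Hessian is indefinite, so this case does not occur.

If $v_1\ne0$, the function is affine in $z_{2d}$, which forces $z_{2d}=z_{2d-1}\otimes v_1/\|v_1\|$. Restrict to the submanifold where this holds, and repeat for $z_{2d-1},\dots,z_2$. What remains is $1-\|v_1\|^2+(2d-1)(1-\|v_1\|)^2$, whose derivative in $\|v_1\|$ is negative. Hence $\|v_1\|=1$ and $z=z(v_1,0)$.

At such a point, the linearized equations $c=0$ determine $\dot z$ from $\dot v_1$, and $\dot v_1\perp v_1$. Thus $F''|_{\mathcal Y}$ is clean, with zero set $\mathcal X=\{z(\xi,0):\xi\in\Omega\}$. Since $D=0$ on $\mathcal X$, Lemma 3.1 applies.

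Fix a small $\kappa>0$ for which $F_\kappa$ is clean. By Lemma 2.3 and the description of the fibres in Section 2, $g_*$ is clean on $\mathcal S_{\mathcal L}$ with zero set $\iota_0(\Omega)$. Finally, $\|h^\perp\|^2$ is the Rayleigh quotient of a projector, so it is clean on $\mathcal S$ with zero set $\mathcal S_{\mathcal L}$. Apply Lemma 3.1 to $\|h^\perp\|^2+T^{-1}g_*$, with small parameter $T^{-1/2}$. □

## 4. Universality of Unbalanced Procrustes Problems

We now deform $g_0$ so that a prescribed polynomial appears along its sphere of minimizers.

**Theorem 4.1.** *Let $m,d\ge2$, and let $p$ be a real polynomial of degree at most $d$ in $m$ variables. There exist $n=k+1=O(m^{6d})$, a nonsingular $A\in\mathbb R^{n\times n}$, a matrix $B\in\mathbb R^{n\times k}$, and constants $c_0$ and $\varepsilon>0$ with the following properties. For some open ball $\mathcal B$ centred at $0$, there is a real-analytic diffeomorphism $\Gamma$ from $\Omega\times\mathcal B$ onto an open set $\mathcal U\subset\mathcal S$ such that:*

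(a) *$\|A\Gamma(\xi,u)-B\|_F^2=c_0+\varepsilon p(\xi)+\|u\|^2$ on $\Omega\times\mathcal B$.*

(b) *Outside $\mathcal U$, we have $f>c_0+\varepsilon\max_\Omega p$, and $f$ has no second-order point.*

(c) *The map $\iota=\Gamma(\cdot,0)$ is rational without poles on $\Omega$, and its inverse is the restriction of a polynomial map.*

*In particular, $\iota$ maps the local minimizers of $p|_\Omega$ bijectively onto the local solutions of (1.1), and the global minimizers onto the global solutions.*

*Proof.* Keep $\tau,\kappa,T$ from Theorem 3.1. We use the following observation repeatedly. For $j\ge2$ and $\xi\in\Omega$, a polynomial in $\xi$ of degree at most $j$, multiplied by an entry of $(1,\eta)$, is a fixed linear function of $z_1(\xi,\eta),\dots,z_j(\xi,\eta)$. For the constant term, use $1=\|\xi\|^2$.

*Step 1: multipliers for $p$.* Write $p(\xi)=\sum_{j\le d}\langle p_j,\xi^{\otimes j}\rangle$, and put

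$$P(z)=z_0\sum_{j\le d}\langle p_j,v_j\rangle,\qquad\hat p(z)=p(v_1/\|v_1\|).$$

There are polynomials $\mu_1,\dots,\mu_{s-1}$ of degree at most $d$ such that, at every point $z(\xi,\eta)$,

$$\mathrm d(z_0^2\hat p-P)=\sum_{i<s}\mu_i(\xi)\,\mathrm da_i.\tag{4.1}$$

Indeed, $z_0^2\hat p-P$ and the $a_i$ are homogeneous and vanish at the point, so we may take $z_0=1$. Then (4.1) follows from the two identities

$$v_j-v_1^{\otimes j}=\sum_{l=2}^j(v_l-v_{l-1}\otimes v_1)\otimes v_1^{\otimes(j-l)},$$

$$\hat p-p(v_1)=-\tfrac12\,v_1^T\nabla p(v_1)\,(\|v_1\|^2-1)+O\big((\|v_1\|^2-1)^2\big).$$

Set $\nu_i=\mu_i/\kappa^2$ for $i<s$, and choose $\nu_s$ so that $\sum_{i=1}^s\nu_ix_i^*=0$. The first $s$ rows of $(\theta_{ij})$ are equal, so (3.3) gives

$$\sum_{i=1}^s\nu_iD_i=\sum_{i<s}\mu_ia_i.\tag{4.2}$$

*Step 2: making the gradient of $\beta$ supply these multipliers.* List the vectors $\mathbf 1$, $e_i$, $\ell_i$ $(1\le i\le s)$ of $\mathbb R^{r+1}$ as $w_1,\dots,w_\rho$. Their number depends on $s$ and not on $r$, which is why the dimensions in Section 3 could be fixed in advance. Choose $Y=[Y_1,\dots,Y_\rho]$ with

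$$\nabla\Theta(Y_l)-w_l\in\mathbb Re_0,\qquad\mathbf 1^TY_l=0.$$

This square linear system is nonsingular. For if $\nabla\Theta(y)\in\mathbb Re_0$, then $y^{*T}\nabla\Theta(y)=0$ and $y_0^*\ne0$ give $\nabla\Theta(y)=0$. Hence $y\in\mathbb Ry^*$, and $\mathbf 1^Ty=0$ gives $y=0$.

Since $\nabla X_i(y)=(\ell_i^Ty)e_i+y_i\ell_i$, the observation above provides a linear map $b=(b_1,\dots,b_\rho)$ such that

$$2p(\xi)\mathbf 1+\sum_{i=1}^s\nu_i(\xi)\nabla X_i(y^*+Y\eta)=\sum_lb_l(\hat z(\xi,\eta))\,w_l\tag{4.3}$$

for all $\xi\in\Omega$ and $\eta\in\mathbb R^\rho$. The equation $\eta=\varepsilon b(\hat z(\xi,\eta))$ is a linear system for $\eta$. For small $\varepsilon$ it has a unique solution $\eta_\varepsilon(\xi)=O(\varepsilon)$, which is rational in $(\varepsilon,\xi)$. Write $z_\varepsilon(\xi)=z(\xi,\eta_\varepsilon(\xi))$.

Now replace (3.1) by

$$\zeta=(z_0,\varepsilon b(\hat z)),\qquad y=z_0y^*+\varepsilon Yb(\hat z),$$

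and define $E$, $c$, $D$, $\mathsf q_i$, $L$ and the splitting $h=Lz+h^\perp$ as before. For small $\varepsilon$ the forms $\mathsf q_i$ stay positive definite, and all these objects are analytic in $\varepsilon$. Identities (3.4) and (4.2) still hold, and $\mathbf 1^Ty=z_0$.

At $z_\varepsilon(\xi)$ we have $\zeta=(1,\eta_\varepsilon)$, $D=0$ and $y=y^*+Y\eta_\varepsilon>0$. Thus $h_\varepsilon(\xi)=Lz_\varepsilon(\xi)$ is a unit vector with $x(h_\varepsilon)=X(y)$ and with positive zeroth entry $y_0$. Put $\iota_\varepsilon(\xi)=Q(h_\varepsilon(\xi))$.

By (4.3) and the choice of $Y$, at this point

$$\nabla\Theta(y)=2\varepsilon p\,\mathbf 1+\varepsilon\sum_{i=1}^s\nu_i\nabla X_i(y)+2\vartheta e_0,$$

where $\vartheta$ is $\varepsilon$ times a fixed linear function of $z_\varepsilon(\xi)$. Let $\lambda=\nabla\beta(X(y))$. By (2.4), $\nabla\Theta=\sum_i\lambda_i\nabla X_i$. The vectors $\nabla X_i(y)$ are independent by Lemma 2.2. Their sum is $2\cdot\mathbf 1$, and $\nabla X_0=2y_0e_0$. Comparing coefficients gives

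$$(\lambda_0-\varepsilon p)y_0=\vartheta,\qquad\lambda_i-\varepsilon p=\varepsilon\nu_i\quad(1\le i\le s),\qquad\lambda_i=\varepsilon p\quad(i>s).\tag{4.4}$$

*Step 3: the Procrustes function.* The blocks $h_1,\dots,h_s$ of $h_\varepsilon(\xi)$ are linear in $\hat z$, and $\deg\nu_i\le d$. So there is a matrix $R$, analytic in $\varepsilon$ and zero at $\varepsilon=0$, with

$$Rz_\varepsilon(\xi)=(\vartheta,\ \varepsilon\nu_1h_1,\dots,\varepsilon\nu_sh_s,\ 0,\dots,0)\qquad(\xi\in\Omega).\tag{4.5}$$

Define

$$g_\varepsilon(Q)=g_*(Q)+T\|h^\perp\|^2-\Theta(y)+\varepsilon P(z)-2\langle Rz,h^\perp\rangle.$$

Every term after the first is a quadratic form in $h$, so $g_\varepsilon$ is a Procrustes function. At $\varepsilon=0$ it is the function $g_0$ of Theorem 3.1. Near $\iota_0(\Omega)$, define $\pi_\varepsilon(Q)=v_1/\|v_1\|\in\Omega$. Then $\pi_\varepsilon\circ\iota_\varepsilon$ is the identity.

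We claim that $g_\varepsilon-\varepsilon p\circ\pi_\varepsilon$ and its differential vanish on $\iota_\varepsilon(\Omega)$. This is true of $\omega$. What remains is the restriction to the unit sphere of

$$\Psi(h)=\beta(x(h))+T\|h^\perp\|^2-\Theta(y)+\varepsilon P(z)-2\langle Rz,h^\perp\rangle-\varepsilon\hat p(z)\|h\|^2.$$

Since $\Psi$ is homogeneous of degree two, it suffices to show that $\mathrm d\Psi=0$ at $h_\varepsilon(\xi)$.

On $\mathcal L$ we have $x=X(y)+D$ and $\|h\|^2=z_0^2+\mathbf 1^TD$, with $D_0\equiv0$. By (2.4) and (4.4), the differential along $\mathcal L$ is

$$\sum_{i\ge1}(\lambda_i-\varepsilon p)\,\mathrm dD_i+\varepsilon\,\mathrm d(P-z_0^2\hat p)=\varepsilon\Big(\sum_{i=1}^s\nu_i\,\mathrm dD_i-\mathrm d(z_0^2\hat p-P)\Big).$$

It vanishes by (4.1) and (4.2). In a direction $\dot h\perp\mathcal L$, the derivative is

$$2\sum_{i\ge0}(\lambda_i-\varepsilon p)\langle h_i,\dot h_i\rangle-2\langle Rz,\dot h\rangle,$$

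which vanishes by (4.4) and (4.5). This proves the claim.

*Step 4: the normal form.* Along $\iota_0(\Omega)$, the bundle $\ker\mathrm d\pi_0$ is complementary to the tangent bundle of $\iota_0(\Omega)$. It is stably trivial, since $\mathcal S\cong SO(n)$ is parallelizable and $T\Omega$ is stably trivial. Its rank exceeds $\dim\Omega$, so it is trivial [7]. Approximating a frame by polynomials and projecting, we obtain an analytic frame $\Delta_l(\xi)$. Put

$$\xi=\pi_\varepsilon(Q),\qquad u_l=\langle\Delta_l(\xi),Q-\iota_\varepsilon(\xi)\rangle.$$

By the inverse function theorem, $(\varepsilon,\xi,u)$ are analytic coordinates on a neighbourhood of $\{0\}\times\iota_0(\Omega)$ in $\mathbb R\times\mathcal S$. Step 3 and Taylor's formula give

$$g_\varepsilon=\varepsilon p(\xi)+u^TH(\varepsilon,\xi,u)u$$

with $H$ symmetric and analytic. Theorem 3.1 gives $H(0,\xi,0)\succ0$. We may therefore replace $u$ by $H^{1/2}u$. With $A$ and $B$ chosen as in (2.1), this proves (a) for a fixed ball $\mathcal B$ and all small $\varepsilon$.

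For small $\varepsilon$, the set $\mathcal U$ contains a fixed open neighbourhood of $\iota_0(\Omega)$. On the compact complement of that neighbourhood, $g_0$ has a positive lower bound and no second-order point. Both properties survive small $C^2$ perturbations. This proves (b) for small $\varepsilon>0$.

Finally, $\iota=\iota_\varepsilon$ is rational without poles by Lemma 2.2. On its image $\xi=v_1$, which is linear in $h$ and hence polynomial in $Q$. This proves (c). □

**Remark.** The shift $t$ in (2.1) can be arbitrarily large, so the condition number of $A$ can be arbitrarily close to $1$. The theorem bounds the order $n$. It does not bound $1/\varepsilon$ or the size of the entries.

## 5. Consequences for Optimality Conditions

We begin with the structure of solutions. An *isomorphism* of real algebraic sets is a bijection that is rational without poles in both directions.

**Theorem 5.1.** (a) *A real algebraic set is isomorphic to the solution set of an unbalanced Procrustes problem if and only if it is nonempty and compact. One can always take $k=n-1$.*

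(b) *For every real polynomial $q(\xi')$ there are a problem with $k=n-1$ and a point of $\mathcal S$ near which $f=c_0+\varepsilon q(\xi')+\|u\|^2$, with $\varepsilon>0$, in analytic coordinates centred at that point.*

*Proof.* A solution set is nonempty, compact and algebraic. Conversely, let $\mathcal V$ be such a set, contained in the open ball $\|x\|<\varrho$. By Schmüdgen's theorem [14], a polynomial that is positive on a compact real algebraic set agrees there with a sum of squares of polynomials. So $\varrho^2-\|x\|^2=\sum_js_j(x)^2$ on $\mathcal V$. The map $x\mapsto(x,s(x))/\varrho$ is an isomorphism of $\mathcal V$ onto an algebraic subset of a sphere $\Omega$. Apply Theorem 4.1 to the sum of the squares of the equations of this subset.

For (b), take $p(\xi)=q(\xi_1,\dots,\xi_{m-1})$, and use these $m-1$ variables as coordinates at the pole $(0,\dots,0,1)$. □

By the Nash–Tognoli theorem [1, Chapter 14], every closed smooth manifold therefore occurs as a solution set, up to diffeomorphism.

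Next we show that the necessary conditions of [18] need not distinguish the minima of $p$ from its other critical points. We use the identity of [18, Lemma 4.1]. If $Q$ satisfies the two equations in (1.2) and $Q+\Delta\in\mathcal S$, then

$$f(Q+\Delta)-f(Q)=\|A\Delta\|_F^2+\operatorname{tr}(\Delta\Lambda\Delta^T).\tag{5.1}$$

For tangent $\Delta$, the right-hand side is half the Hessian form of $f$.

**Theorem 5.2.** *The problem in Theorem 4.1 can be chosen so that, for every critical point $\xi$ of $p|_\Omega$, the matrix $Q=\iota(\xi)$ has the following properties.*

(a) *It satisfies (1.2) with $B^TAQ\succ0$, and $[Q,h]$ solves the balanced problem with data $A$ and $[B,Ah]$.*

(b) *Every feasible rank-one change of $Q$ strictly increases $f$. In particular, (1.3) holds.*

(c) *$\|Ah\|^2+\lambda_{\min}(\Lambda)>0$.*

*Proof.* By the normal form, $Q$ is a critical point of $f$. Also $B^TAQ=S\succ0$. The matrix $[Q,h]^TA^T[B,Ah]$ is symmetric, and the shift $t$ in (2.1) changes only its last diagonal entry. For large $t$ it is positive definite, which gives (a) by [18, Theorem 2.2].

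Let $\|v\|=1$. The matrix $Q+wv^T$ is feasible if and only if $Q^Tw=-\frac12\|w\|^2v$. In view of (5.1), both (b) and (c) follow from

$$\|Aw\|^2+\|w\|^2\,v^T\Lambda v>0\qquad\text{for }\|v\|=1,\ \ 0\ne w\in\operatorname{span}\{Qv,h\}.\tag{5.2}$$

This inequality does not depend on $t$. Since $\Lambda=Q^TA^T(B-AQ)$ is continuous in the data, it suffices by compactness to prove (5.2) at $\varepsilon=0$ for all $Q\in\iota_0(\Omega)$. These points are the global minimizers. On them, $C^TQ=S$ is symmetric and has constant trace. We use the fact that a symmetric matrix of rank at most one and trace zero is zero.

If $w^TQv\ne0$, rescale $w$ so that $Q'=Q+wv^T$ is feasible. If (5.2) fails, then $Q'\in\iota_0(\Omega)$, and the fact gives $S'=S$. Hence $\bar h'=\pm\bar h$. The last block of $L$ is injective and $z_0=1$ at both points, so $Q'=Q$, a contradiction.

If $w=h$, then $hv^T$ is tangent to $\mathcal S$. If (5.2) fails, it lies in the kernel of the Hessian and is tangent to $\iota_0(\Omega)$. The fact then gives $C^Thv^T=0$. So $\bar h=0$, which contradicts $x(h)=x^*$. □

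**Remark.** Taking for $\xi$ a strict maximum of $p$ shows that (1.3) is not sufficient even for local optimality. It also shows that [18, Theorem 4.4], which asserts that (1.2), $B^TAQ\succ0$ and (c) imply local optimality, is incorrect. The subspace $\mathcal V_1$ in its proof is not invariant in general. A small counterexample is

$$A=\begin{bmatrix}2&0&1\\0&2&0\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}2&0\\0&5/4\\0&0\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad \Delta=\begin{bmatrix}0&1\\-1&0\\0&-4\end{bmatrix}.$$

Here $\Lambda=\operatorname{diag}(0,-3/2)$, $B^TAQ=\operatorname{diag}(4,5/2)$, $\|Ah\|^2=2$, and (1.3) holds. Yet $\Delta$ is tangent and $\|A\Delta\|_F^2+\operatorname{tr}(\Delta\Lambda\Delta^T)=-3/2$.

Finally, we show that no corrected test can be necessary, sufficient and checkable in polynomial time, unless $\mathrm P=\mathrm{NP}$. For general quartic polynomials, hardness of testing local optimality is due to Murty and Kabadi [12]. Let $\forall\mathbb R\supseteq\mathrm{coNP}$ denote the class of problems reducible in polynomial time to the universal theory of the reals. Since Theorem 4.1 does not control bit sizes, we give a direct reduction.

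**Theorem 5.3.** *Given rational matrices $A$ and $B$, with any number of rows, and a rational $Q\in\mathcal S$ with $k=n-1$, it is $\forall\mathbb R$-hard to decide whether $Q$ is a local solution of (1.1).*

*Proof.* It is $\forall\mathbb R$-hard to decide that integer polynomials of degree at most two have no common zero in the unit ball [13, Lemma 3.9]. Homogenize them, and express the ball by a quadratic equation with a slack variable. The question becomes whether given quadratic forms $c_1(u),\dots,c_l(u)$ have only the trivial common zero.

Take $r=l+3$ in Section 2, and introduce new variables $z=(z_0,z_1,u,t,v,w)$. Put

$$c_{l+1}=z_0v-\|u\|^2,\qquad c_{l+2}=z_0w-tv,\qquad c_r=0,\qquad E=\|z\|^2-2z_0^2.$$

Choose a rational $\delta>0$ with $2\delta\le x_i^*$ and $\delta\|c_i\|_F<1$ for all $i$. Then each form $x_i^*z_0^2+\delta E+\delta^2c_i$ is positive definite.

A rational positive definite matrix can be factored as $L_i^TL_i$, with $L_i$ rational and rectangular, in polynomial time. To do so, use an $LDL^T$ factorization and write each pivot $a/b=ab/b^2$ as a sum of squares, using the binary expansion of $ab$. Factor our forms in this way. Let $Lz=(z_0/5,L_1z,\dots,L_rz)$, and split $h=Lz+h^\perp$ as before. Put $z^*=(1,1,0,0,0,0)$ and $h^*=Lz^*$, so that $x(h^*)=x^*$.

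Consider $F(h)=\beta(x(h))+\|h^\perp\|^2$ in the chart $z_0=1$. Regard $E,c_1,\dots,c_{r-1},h^\perp$ as independent variables and $z$ as a parameter. Then $F$ and its gradient vanish when these variables vanish. At $z=z^*$, its Hessian in these variables is positive definite, because $G$ is positive definite on $\{x_0=0\}$. This Hessian is rational and computable in polynomial time, since Lemma 2.2 determines $\alpha$ and $G$ by linear systems. We can therefore compute a rational $\gamma>0$ such that

$$F\ge\gamma\sum_ic_i^2\qquad\text{near }h^*.$$

Take the Procrustes function $g_*+\|h^\perp\|^2-\gamma w^2/3$ and the point $Q(h^*)$. The point is rational and computable in polynomial time by the formulas in Lemma 2.2. Rational data are obtained by factoring a positive definite shift $M$ of $-K$ as $A^TA$ and setting $B=AM^{-1}C$. The point is a local solution if and only if $F\ge\gamma w^2/3$ near $h^*$.

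Suppose the forms have only the trivial common zero. Then $\sum_{i\le l}c_i^2\ge\gamma'\|u\|^4$ for some $\gamma'>0$. Since $w=c_{l+2}+tc_{l+1}+t\|u\|^2$,

$$F-\tfrac\gamma3w^2\ge\gamma(\gamma'-t^2)\|u\|^4+\gamma(1-t^2)c_{l+1}^2\ge0\qquad\text{near }h^*.$$

Otherwise, take a small common zero $u\ne0$ and a small $t\ne0$. Put $v=\|u\|^2$, $w=tv$ and $h^\perp=0$, and solve $E=0$ for $z_1$ near $1$. Then $F=0<\gamma w^2/3$ at points arbitrarily close to $h^*$. □
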